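# Products of functions of few variables: from the degree to the spectral radius as the limit on copula dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Products of bivariate copulas obey a tradeoff: a variable cannot have a Spearman's rho of order larger than $1/n$ with each of $n$ neighbors. We study how far this can be improved when the factors are arbitrary functions of at most $k$ variables. Let $R$ be a nonnegative symmetric matrix with zero diagonal and at most $\Delta$ nonzero entries per row. If $\mathrm{Id}+R$ is the Spearman matrix of such a product, the largest eigenvalue of $R$ is $O(k^2\log 2\Delta)$. Conversely, if this eigenvalue is below a constant multiple of $1/\log^2 2\Delta$, then $\mathrm{Id}+R$ is the Spearman matrix of an explicit product of trivariate functions. For fixed $k\ge3$, and up to logarithmic factors, the spectral radius thus replaces the maximum degree. On forests the new copulas reach the order $\Delta^{-1/2}$ on all edges, which is optimal among all copulas with uncorrelated non-adjacent pairs, and their likelihood is computable in polynomial time. On regular graphs, no fixed $k$ improves the order $1/\Delta$. We also find the best dimension-free exponent in a bound on the lower orthant probabilities.

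## 1 Introduction

Multivariate models are expected to be both explicit and able to carry substantial dependence, and these goals conflict in high dimension. Copulas, that is, distribution functions on $[0,1]^d$ with uniform margins, isolate the question from the choice of the marginal laws; see [11]. If $C$ is a copula with bivariate margins $C_{ij}$, Spearman's rho of the pair $\{i,j\}$ is

$$\rho_{ij}=12\int_{[0,1]^2}\big(C_{ij}(u,v)-uv\big)\,du\,dv. \tag{1}$$

The Spearman matrix $(\rho_{ij})$, with unit diagonal, is the correlation matrix of $U\sim C$.

One way to obtain explicit copulas is to multiply simple ones. Liebscher [7] gave the general construction, whose tail and dependence properties were further studied in [1]. Cumulative distribution networks [6] rest on the same principle. Mazo, Girard and Forbes [10] attach a bivariate copula to each edge of a graph and call the result a Product of Bivariate Copulas (PBC). Its non-adjacent variables are independent, and its likelihood is tractable on trees. However, their Proposition 5 shows that

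$$\rho_{ij}\le \frac{3}{2n_i+2n_j-1}, \tag{2}$$

where $n_i$ is the number of neighbors of $i$.

The PBC model makes three restrictions: the marginal transformations are fixed, the factors are bivariate, and each factor is a distribution function. The order $1/n_i$ survives if the first is dropped together with either one of the other two, as long as the factors have bounded size (Proposition 1).

The main contribution of this paper is to determine what happens when all three are dropped. We construct a closed-form product of trivariate functions that reaches the order $1/\sqrt{n_i+n_j}$ on every forest. We also prove that the average Spearman's rho of any product of $k$-variate functions is at most $12(k-1)^2/(d-1)$. Together these results describe the attainable nonnegative Spearman matrices, for fixed $k\geq3$ and up to logarithmic factors, by their largest eigenvalue. The constants are not optimized, so the gain over (2) concerns large degrees. We are not aware of earlier bounds of this kind for factors that are not distribution functions.

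Several tools are borrowed. The positivity proof is an induction on ratios of partition functions, in the tradition of [5, 14]. The upper bounds combine an entropy estimate with the polynomial method of Nisan and Szegedy [12], applied to the log-mean linear parameters of [13]. The passage from sums over subsets to eigenvalues follows Bilu and Linial [2].

Section 2 defines the classes of products. Section 3 introduces the new copulas, Section 4 contains the bounds, and Section 5 deals with the likelihood. All proofs are given in the Appendix.

## 2 Products of functions of few variables

Throughout, $k\ge2$. Let $\mathcal F_k$ be the class of copulas, of any dimension $d$, of the form

$$C(u)=\prod_{S\subset\{1,\dots,d\},\ |S|\le k} f_S(u_S),$$

where the $f_S$ are arbitrary real functions. This class is closed under taking margins.

Liebscher's theorem [7] states that

$$\prod_{s}C_s\big(g_{s1}(u_1),\dots,g_{sd}(u_d)\big) \tag{3}$$

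is a copula under the following conditions: the $C_s$ are copulas, each $g_{si}:[0,1]\to[0,1]$ is either identically one or strictly increasing with limit $0$ at $0$, and $\prod_s g_{si}(v)=v$. Let $\mathcal L_k\subset\mathcal F_k$ consist of the products (3) in which each factor involves at most $k$ variables. The PBC copulas belong to $\mathcal L_2$. The following elementary extension of (2) serves as a benchmark.

**Proposition 1.** *For every $i$, the sum $\sum_{j\ne i}\max(\rho_{ij},0)$ is at most $3(k-1)/2$ if $C\in\mathcal L_k$, and at most $12$ if $C\in\mathcal F_2$.*

The first place to look for an improvement is therefore $\mathcal F_3$, with factors that are not distribution functions.

## 3 The proposed copula class

Let $r=(r_{ij})$ be a real $d\times d$ matrix with $r_{ij}r_{ji}=0$ for all $i,j$; in particular $r_{ii}=0$. It defines an oriented graph with an edge $i\to j$ when $r_{ij}\ne0$. Let $n_i$ be the number of neighbors of $i$, regardless of orientation. Put

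$$C_r(u)=u_1\cdots u_d\,\exp\Big\{\sum_{i=1}^d(1-u_i)(s_i-s_i^2)\Big\},\qquad s_i=\sum_{j=1}^d r_{ij}(1-u_j). \tag{4}$$

Expanding the squares shows that $C_r$ is a product of functions of at most three variables.

**Theorem 1.** *The function $C_r$ is an absolutely continuous copula under either of the following conditions.*

*(a) There are $\sigma\ge1$ and $\theta>0$ with $\sigma\theta\le1/600$ such that $\sum_j|r_{ij}|\le\sigma$ for all $i$, and $\sum_i|r_{ij}|\le\theta$ for all $j$.*

*(b) Each column of $r$ has at most one nonzero entry, and $|r_{ij}|\le1/(600\sqrt{n_i})$ on every edge $i\to j$.*

The row sums of $r$ may be arbitrarily large. The term $s_i$ creates the dependence. The term $-s_i^2$ keeps $s_i-s_i^2$ below $1/4$, however many neighbors contribute, and it costs nothing in the bivariate margins of non-adjacent pairs.

Indeed, setting the other variables to one in (4) shows that two groups of variables with no edge between them are independent, as in the PBC model. The margin of an edge $i\to j$ is

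$$C_{ij}(u,v)=uv\exp\{(1-u)\,t(1-t)\},\qquad t=r_{ij}(1-v). \tag{5}$$

This is a small perturbation of the copula $uv\exp\{r_{ij}(1-u)(1-v)\}$ of [3], and $\rho_{ij}\sim r_{ij}/3$ as $r_{ij}\to0$.

## 4 Dependence properties

### 4.1 The total amount of dependence

Theorem 1 allows one variable to exceed the bounds of Proposition 1 by any amount. The next result shows that this cannot happen on average over the variables. Let $h(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 2.** *If $C\in\mathcal F_k$, then for all $u\in(0,1)^d$,*

$$\sum_{i<j}\big(C_{ij}(u_i,u_j)-u_iu_j\big)\le(k-1)^2\sum_{i=1}^d h(u_i). \tag{6}$$

*Consequently, for every set $S$ of indices,*

$$\sum_{i<j,\ i,j\in S}\rho_{ij}\le6(k-1)^2|S|. \tag{7}$$

No smoothness or positivity is assumed. By (7), a copula with average Spearman's rho $\bar\rho>0$ cannot be factorized unless some factor has at least $1+\sqrt{\bar\rho(d-1)/12}$ arguments.

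### 4.2 Attainable Spearman matrices

Let $R=(\rho_{ij})$ be a nonzero symmetric matrix with zero diagonal. Let $G$ be the graph of its nonzero entries, with degrees $n_i$ and maximum degree $\Delta$, and put

$$\ell=1+\lceil\log_2\Delta\rceil .$$

Write $\lambda(\cdot)$ for the largest eigenvalue and $|R|$ for the matrix $(|\rho_{ij}|)$.

**Theorem 3.**

*(i) If $\mathrm{Id}+R$ is the Spearman matrix of a copula in $\mathcal F_k$, then $\lambda(R)\le312\,(k-1)^2\ell$.*

*(ii) If $\lambda(|R|)\le1/(2400\,\ell^2)$, then $\mathrm{Id}+R$ is the Spearman matrix of a copula in $\mathcal F_3$. This copula is a product of $\ell$ transformed copulas of the form (4), and groups of variables with no edge between them are independent.*

*(iii) The matrix $\mathrm{Id}+R$ is the Spearman matrix of a single copula (4) in each of the following cases:*

- *$G$ is a forest and $|\rho_{ij}|\le1/\big(2400\sqrt{\max(n_i,n_j)}\big)$ on every edge;*
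- *$G$ has an orientation with in-degrees at most $s\le\Delta$, and $|\rho_{ij}|\le1/(2400\sqrt{s\Delta})$ on every edge.*

For nonnegative $R$ and fixed $k\ge3$, parts (i) and (ii) match up to logarithmic factors. To compare with (2), let $G$ be a graph with at least one edge and adjacency matrix $A_G$. Define $\rho_k(G)$ as the supremum of the $\rho$ such that $\mathrm{Id}+\rho A_G$ is the Spearman matrix of a copula in $\mathcal F_k$.

**Corollary 1.** *The bounds of Table 1 hold. The upper bounds for forests and for bipartite graphs remain valid when $\mathcal F_k$ is replaced by the class of all copulas.*

Table 1: Bounds on $\rho_k(G)$, with $\lambda_G=\lambda(A_G)$.

| Graph | $k$ | Lower bound | Upper bound |
|---|---|---|---|
| any | $2$ | $3/(4\Delta-1)$ | $12/\Delta$ |
| any | $\ge3$ | $1/(2400\,\ell^2\lambda_G)$ | $312(k-1)^2\ell/\lambda_G$ |
| forest | $\ge3$ | $1/(2400\sqrt\Delta)$ | $1/\sqrt\Delta$ |
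| bipartite, all degrees $s$ on one side and $\Delta\ge s$ on the other | $\ge3$ | $1/(2400\sqrt{s\Delta})$ | $1/\sqrt{s\Delta}$ |
| $\Delta$-regular | $\ge2$ | $3/(4\Delta-1)$ | $12(k-1)^2/\Delta$ |

**Example 1.** On a star with $n$ leaves, three arguments per factor suffice to reach $\rho=1/(2400\sqrt n)$. By Proposition 1, a Liebscher product with the same Spearman matrix needs factors with at least $1+\sqrt n/3600$ arguments.

**Example 2.** The obstruction for $k\ge3$ is global. The non-bipartite Ramanujan graphs of [8] are $\Delta$-regular, have arbitrarily large girth, and have least eigenvalue at least $-2\sqrt{\Delta}$. The Gaussian copula with correlation matrix $\mathrm{Id}+A_G/(2\sqrt\Delta)$ has $\rho\ge3/(2\pi\sqrt\Delta)$ on all their edges. Trivariate factors reach this order on every subtree. On the whole graph, $k$ must be at least of order $\Delta^{1/4}$.

Three questions remain open: whether the logarithms in Theorem 3 are needed, how to close the gap between $R$ and $|R|$ for signed matrices, and whether $k^2$ is the right order in (7). Comonotone blocks of size $k$ show that the order in (7) is at least $k$.

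### 4.3 Orthant probabilities

For joint lower tails the quadratic dependence on $k$ is real, and the constant can be found. Bounding each factor of (3) by the geometric mean of its nontrivial arguments gives $C(u)\le(u_1\cdots u_d)^{1/k}$ on $\mathcal L_k$. This is an instance of Finner's inequality [4]. For arbitrary factors the exponent changes.

**Theorem 4.** *Let $m_k=\lfloor(k+1)^2/4\rfloor$. Every $C\in\mathcal F_k$ satisfies*

$$C(u)\le(u_1\cdots u_d)^{1/m_k},\qquad u\in[0,1]^d .$$

*No smaller constant than $m_k$ is valid for all $d$, even for absolutely continuous copulas.*

## 5 Inference

Let the graph of $r$ be a forest, with edges oriented away from the roots. The trivariate factors of (4) connect all the children of a vertex. The children enter only through the linear form $s_i$, however, and this allows the message passing used in [6, 10] to be adapted.

Let $h_i(s)=\exp\{(1-u_i)(s-s^2)\}$ and $\tilde h_i(s)=\{1+u_i(s^2-s)\}h_i(s)$. Starting from the leaves, define

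$$P_i(z)=\prod_{j:\,i\to j}(\beta_j-u_jr_{ij}\alpha_jz),\qquad \alpha_i=\frac{[P_i(\partial_s)h_i](s_i)}{h_i(s_i)},\qquad \beta_i=\frac{[P_i(\partial_s)\tilde h_i](s_i)}{h_i(s_i)},$$

where an empty product equals one.

**Proposition 2.** *On a forest oriented away from its roots, the density of the copula $C_r$ at $u\in(0,1)^d$ is*

$$\frac{C_r(u)}{u_1\cdots u_d}\prod_{i\ \mathrm{root}}\beta_i .$$

*It can be computed with $O(d+\sum_i n_i^2)$ arithmetic operations and one exponential.*

## A Appendix

We first fix some notation. Let $U\sim C\in\mathcal F_k$ and $u\in(0,1]^d$. Put $\Omega=\{i:U_i\le u_i\}$ and

$$f(A)=P(A\subset\Omega)=C(u^A),$$

where $u^A$ agrees with $u$ on $A$ and equals one elsewhere. Note that $f(\Omega)>0$ almost surely.

Suppose $f(B)>0$. Then no factor vanishes at $u^A$ for $A\subset B$, and $\log|f_S|$ evaluated at $u^A$ depends only on $A\cap S$. Möbius inversion gives

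$$\log f(A)=\sum_{D\subset A,\ 1\le|D|\le k}\gamma_D\qquad\text{whenever } f(A)>0. \tag{8}$$

Here $\gamma_D=\sum_{E\subset D}(-1)^{|D\setminus E|}\log f(E)$ is defined whenever $f(D)>0$. In particular,

$$\gamma_{\{i\}}=\log u_i,\qquad \gamma_{\{i,j\}}=\log\frac{C_{ij}(u_i,u_j)}{u_iu_j}.$$

We write $A+i$ and $A-i$ for $A\cup\{i\}$ and $A\setminus\{i\}$.

### Proof of Proposition 1

Let $C\in\mathcal L_k$ and fix $i$. Let $a_j(u)$ be the sum of $-\log g_{si}(u)$ over the factors $s$ that involve both $i$ and $j$. Then $a_j\ge0$ and $\sum_ja_j(u)\le(k-1)\log(1/u)$.

In $C_{ij}(u,v)$, each of these factors is at most $g_{sj}(v)$, and every other factor equals $g_{si}(u)g_{sj}(v)$. Hence $C_{ij}(u,v)\le\min(u,uve^{a_j(u)})$. Integrating in $v$ gives

$$\rho_{ij}\le6\int_0^1u(1-e^{-a_j(u)})\,du\le6\int_0^1u\,a_j(u)\,du .$$

The right-hand sides are nonnegative and their sum is at most $3(k-1)/2$.

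Now let $C\in\mathcal F_2$. Take $u_i=u$ and $u_j=v$ for all $j\ne i$, and put $K_j=C_{ij}(u,v)/(uv)$. Let $B\subset\{j\neq i:K_j>1\}$ satisfy $f(B)>0$. The value of any factor at $u^{B+i}$ is also its value at $u^B$, at $u^{\{i\}}$, or at some $u^{\{i,j\}}$ with $j\in B$. Hence $f(B+i)>0$, and (8) gives

$$u\prod_{j\in B}K_j=\frac{f(B+i)}{f(B)}\le1 .$$

Take $B=\Omega\cap\{j\ne i:K_j>1\}$, and take logarithms and expectations. This yields

$$v\sum_{j:K_j>1}\log K_j\le\log(1/u).$$

If $K_j>1$, then $C_{ij}(u,v)-uv\le uvK_j\log K_j\le v\log K_j$, because $uK_j\le1$. Therefore $\sum_j\max(C_{ij}(u,v)-uv,0)\le\log(1/u)$, and (1) gives the bound $12$. ∎

### Proof of Theorem 1

The main step is a version of (4) in which the two roles of a variable are separated.

**Lemma 1.** *Let $I$ and $J$ be disjoint finite sets. Let $(r_{ij})_{i\in I,j\in J}$ have absolute row sums at most $\sigma\ge1$ and absolute column sums at most $\theta$, with $\sigma\theta\le\varepsilon:=1/600$. Put*

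$$s_i=\sum_jr_{ij}(1-y_j),\qquad \Phi=\sum_i(1-x_i)(s_i-s_i^2).$$

*Then $F(x,y)=e^{\Phi}\prod_{i}\sqrt{x_i}\prod_{j}\sqrt{y_j}$ is a distribution function on $[0,1]^{I\cup J}$.*

*Proof.* The function $F$ is continuous, vanishes when a coordinate does, and equals one at $(1,\dots,1)$. It suffices to show that its full mixed derivative is positive at every point with positive coordinates. Fix such a point.

**Step 0: a partition function.** We have $\partial_t(\sqrt t\,g)=(2\sqrt t)^{-1}(1+2t\partial_t)g$. By Faà di Bruno's formula, the mixed derivative is therefore a positive multiple of

$$\sum_{\pi}\prod_{B\in\pi}\omega_B,$$

where $\pi$ runs over the partitions of $I\cup J$. Put $\xi_i=2x_i\in[0,2]$ and $w_{ij}=2y_jr_{ij}$. For $i\in I$ and distinct $j,j'\in J$, the weights are

$$\omega_i=1+\xi_i(s_i^2-s_i),\qquad \omega_{ij}=\xi_i(1-2s_i)w_{ij},\qquad \omega_{ijj'}=2\xi_iw_{ij}w_{ij'},$$

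$$\omega_j=1+\sum_i(1-x_i)(2s_i-1)w_{ij},\qquad \omega_{jj'}=-2\sum_i(1-x_i)w_{ij}w_{ij'}.$$

All other blocks have weight zero. Since $|s_i|\le\sigma$, $\sum_j|w_{ij}|\le2\sigma$ and $\sum_i|w_{ij}|\le2\theta$, we have

$$|\omega_j-1|\le6\varepsilon,\qquad \sum_{j'}|\omega_{jj'}|\le8\varepsilon,\qquad\theta\le\varepsilon. \tag{9}$$

For $A\subset I\cup J$ and $\eta\in\mathbb C^J$, let $Z_A(\eta)$ be the same sum over the partitions of $A$, with each $\omega_j$ replaced by $\omega_j+\eta_j$. Set $Z_\emptyset=1$. The polynomial $Z_A$ is affine in each $\eta_j$, and $\partial Z_A/\partial\eta_j=Z_{A-j}$ for $j\in A\cap J$. Define

$$\mathcal D_A=\Big\{\eta\in\mathbb C^J:\ |\eta_j|\le\sum_{i\in I\setminus A}|w_{ij}|\ \text{ for all } j\Big\}.$$

We prove the following statement by induction on $|A|$.

> **H(A).** On $\mathcal D_A$, the polynomial $Z_A$ does not vanish. Moreover, for each $j\in A\cap J$, the ratio $q_j^A=Z_{A-j}/Z_A$ satisfies $|q_j^A|\le2$ and $|\operatorname{Im}q_j^A|\le14\theta$.

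The statement $H(\emptyset)$ is trivial.

**Step 1: adding an element of $I$.** Assume $H(B)$, and let $i\in I\setminus B$ and $\eta\in\mathcal D_{B+i}$. Put $w_i=(w_{ij})_{j\in J}$. For $|z|\le1$ the point $\eta+zw_i$ lies in $\mathcal D_B$. So $g(z)=Z_B(\eta+zw_i)$ has no zero in the closed unit disc, and

$$Y(z):=\frac{g'(z)}{g(z)}=\sum_{j\in B\cap J}w_{ij}\,q_j^B(\eta+zw_i)$$

satisfies $|\operatorname{Im}Y|\le28\varepsilon<1/20$ there. The identity

$$|Y'(0)|=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}Y(e^{\mathrm i\varphi})\,e^{-\mathrm i\varphi}\,d\varphi\Big|$$

then gives $|Y'(0)|\le1/10$.

Sorting the partitions according to the block of $i$,

$$Z_{B+i}(\eta)=\omega_i\,g(0)+\xi_i(1-2s_i)\,g'(0)+\xi_i\,g''(0).$$

Put $\zeta=s_i-Y(0)-1/2$, so that $|\operatorname{Im}\zeta|\le1/20$. Since $g''/g=Y^2+Y'$, we obtain

$$N:=\frac{Z_{B+i}(\eta)}{Z_B(\eta)}=1+\xi_i\Big(\zeta^2-\frac14+Y'(0)\Big).$$

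The real part of $\zeta$ may be very large, but it enters with a favorable sign:

$$\operatorname{Re}N\ge1+\xi_i(\operatorname{Re}\zeta)^2-2\Big(\frac1{400}+\frac14+\frac1{10}\Big)\ge\frac14+\xi_i(\operatorname{Re}\zeta)^2. \tag{10}$$

The last expression is at least $\sqrt{\xi_i}\,|\operatorname{Re}\zeta|$ and at least $1/4$. Hence

$$\Big|\frac{2\xi_i\zeta}{N}\Big|\le2\sqrt{\xi_i}+8\xi_i|\operatorname{Im}\zeta|\le2\sqrt2+\frac45<4. \tag{11}$$

**Step 2: adding an element of $J$.** Assume $H$ for all proper subsets of $A$. Let $j\in A\cap J$, $B=A-j$ and $\eta\in\mathcal D_A=\mathcal D_B$. Sorting the partitions according to the block of $j$,

$$Z_A=(\omega_j+\eta_j)Z_B+\sum_{j'\in B\cap J}\omega_{jj'}Z_{B-j'}+\sum_{i\in B\cap I}\Big(\omega_{ij}Z_{B-i}+\sum_{j'\in B\cap J}\omega_{ijj'}Z_{B-i-j'}\Big).$$

Apply Step 1 to the set $B-i$ and the element $i$. In the notation of that step, the bracket indexed by $i$ equals

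$$\xi_iw_{ij}\big(1-2s_i+2Y(0)\big)Z_{B-i}=-w_{ij}\,\frac{2\xi_i\zeta}{N}\,Z_B .$$

By (11), the whole sum over $i$ has modulus at most $8\theta|Z_B|$.

Put $M=Z_A/Z_B$. We use (9), $H(B)$, the bound $|\eta_j|\le2\theta$, and the fact that the weights are real. They give

$$|M-1|\le6\varepsilon+2\theta+16\varepsilon+8\theta\le32\varepsilon<\tfrac18,$$

$$|\operatorname{Im}M|\le2\theta+8\varepsilon\cdot14\theta+8\theta\le10.2\,\theta .$$

Thus $q_j^A=1/M$ satisfies $|q_j^A|\le8/7$ and $|\operatorname{Im}q_j^A|\le(64/49)\cdot10.2\,\theta\le14\theta$.

**Conclusion.** If $A$ meets $J$, Step 2 proves $H(A)$. If $A\subset I$ is nonempty, (10) proves it. In both cases some ratio $Z_A/Z_{A-v}$ has positive real part. At $\eta=0$ all quantities are real, so $Z_A(0)>0$ by induction. Taking $A=I\cup J$ proves the lemma. ∎

To prove Theorem 1, let $I$ and $J$ be two copies of $\{1,\dots,d\}$. Under (a), the lemma shows that $F$ is a distribution function. Under (b), $F$ is a product of functions of disjoint sets of variables: one for each nonzero row of $r$, and square roots of the remaining variables. The lemma applies to the function attached to row $i$ with $\sigma=\sqrt{n_i}$ and $\theta=1/(600\sqrt{n_i})$. So $F$ is again a distribution function.

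If $(X,X')\sim F$, the vector $(\max(X_i,X_i'))_{i\le d}$ has distribution function $F(u,u)=C_r(u)$. Its margins are uniform because $r_{ii}=0$. It is absolutely continuous because $C_r$ is smooth. ∎

### Proof of Theorem 2

For $t\in[0,1]$, let $T$ be a random set, independent of $U$, that contains each index independently with probability $t$. Define

$$\Psi(t)=E\big[-\log f(\Omega\cap T)\big]\ge0 .$$

Since $P(D\subset\Omega\cap T)=t^{|D|}f(D)$, formula (8) gives

$$\Psi(t)=-\sum_{1\le|D|\le k,\ f(D)>0}t^{|D|}f(D)\,\gamma_D .$$

Hence $Q(t)=\Psi(t)/t$ is a polynomial of degree at most $k-1$.

For a fixed set $T$ and $A\subset T$, we have $f(A)\ge P(\Omega\cap T=A)$. The conditional expectation of $-\log f(\Omega\cap T)$ given $T$ is therefore at most the Shannon entropy of $\Omega\cap T$. By subadditivity, this entropy is at most $\sum_{i\in T}h(u_i)$. Averaging over $T$,

$$0\le Q(t)\le H:=\sum_ih(u_i)\qquad\text{on }[0,1].$$

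Markov's inequality states that a polynomial of degree at most $n$ mapping $[0,1]$ into $[0,H]$ has derivative bounded by $n^2H$ in absolute value on $[0,1]$. Thus, with $0\log0=0$,

$$\sum_{i<j}C_{ij}(u_i,u_j)\log\frac{C_{ij}(u_i,u_j)}{u_iu_j}=-Q'(0)\le(k-1)^2H .$$

The inequality $x\log(x/y)\ge x-y$ yields (6). Integrating (6) over $(0,1)^d$ and using $\int_0^1h=1/2$ gives (7) for the full index set. The general case follows by taking margins. ∎

### Proof of Theorem 3

*(i)* The matrix $\Sigma=\mathrm{Id}+R$ is positive semidefinite, so $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$ is a seminorm. By (7), $\|1_S\|_\Sigma^2\le K|S|$ for every $S$, where $K=13(k-1)^2$.

Let $x$ be supported on a set $B$, with entries in $[-1,1]$. Its positive and negative parts are convex combinations of indicators of subsets of their supports, which are disjoint. Hence $\|x\|^2_\Sigma\le2K|B|$.

Let $v$ be a unit eigenvector for $\lambda(R)$. For integers $a\ge0$, let $v^a$ be its restriction to $B_a=\{i:2^{-a-1}<|v_i|\le2^{-a}\}$. Then

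$$\|v^a\|_\Sigma^2\le2K4^{-a}|B_a|\le8K\|v^a\|_2^2 .$$

We split $v^\top\Sigma v=\sum_{a,b}(v^a)^\top\Sigma v^b$ in two parts.

- By the Cauchy–Schwarz inequality, the terms with $|a-b|\le\ell$ contribute at most $8K(2\ell+1)$.
- If $i\in B_a$ and $j\in B_b$ with $b>a+\ell$, then $|v_j|\le2^{-\ell}|v_i|\le|v_i|/(2\Delta)$. Each row of $R$ has at most $\Delta$ nonzero entries, each of modulus at most one. So the terms with $|a-b|>\ell$ contribute at most $1$.

Therefore $\lambda(R)\le8K(2\ell+1)\le312(k-1)^2\ell$.

*(ii)* We first calibrate a single edge. For $|r|\le1/600$, put

$$\varrho_\ell(r)=12\int_{[0,1]^2}uv\,(e^y-1)\,du\,dv,\qquad y=(1-u^{1/\ell})\,t(1-t),\quad t=r(1-v^{1/\ell}).$$

The exponent $y$ has the sign of $r$, and $|y|\le1/599$. Since $1-u^{1/\ell}\ge(1-u)/\ell$,

$$|e^y-1|\ge|y|e^{-|y|}\ge0.99\,|r|(1-u)(1-v)/\ell^2 .$$

As $12\int uv(1-u)(1-v)\,du\,dv=1/3$, the continuous function $\varrho_\ell$ has the sign of $r$ and satisfies $|\varrho_\ell(r)|\ge|r|/(4\ell^2)$. By the intermediate value theorem,

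$$\text{if } 4\ell^2|\rho|\le1/600,\ \text{ then } \rho=\varrho_\ell(r)\ \text{ for some } r \text{ with } |r|\le4\ell^2|\rho|. \tag{12}$$

Write $\lambda=\lambda(|R|)$. The Perron–Frobenius theorem, applied to each component of $G$, gives a positive vector $p$ with $|R|p\le\lambda p$. Orient each edge as $i\to j$ with $p_i\ge p_j$, breaking ties arbitrarily. Assign it to the class

$$m=\min\{\lfloor\log_2(p_i/p_j)\rfloor,\ \ell-1\}.$$

Within class $m$ we have $p_i\ge2^mp_j$. The edges of this class entering $j$ therefore satisfy

$$\sum_i|\rho_{ij}|\le2^{-m}\sum_i|\rho_{ij}|\,p_i/p_j\le2^{-m}\lambda .$$

If $m<\ell-1$, then $p_i<2^{m+1}p_j$, and in the same way the edges of the class leaving $i$ satisfy $\sum_j|\rho_{ij}|\le2^{m+1}\lambda$. This bound also holds for $m=\ell-1$, since each entry of that class is at most $2^{-m}\lambda\le\lambda/\Delta$.

Put $\mu=4\ell^2\lambda\le1/600$. On each edge, use (12) to choose $r_{ij}$ with $\varrho_\ell(r_{ij})=\rho_{ij}$. Let $r^{(m)}$ be the matrix formed by the entries of class $m$. It satisfies condition (a) of Theorem 1 with

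$$\sigma=\max(1,2^{m+1}\mu),\qquad\theta=2^{-m}\mu,$$

because $\sigma\theta\le\max(\mu,2\mu^2)\le1/600$. By Liebscher's theorem,

$$C(u)=\prod_{m=0}^{\ell-1}C_{r^{(m)}}(u_1^{1/\ell},\dots,u_d^{1/\ell})$$

is a copula, and it belongs to $\mathcal F_3$. It inherits the independence property from its factors. Each edge belongs to exactly one class, so by (5) its Spearman's rho is $\varrho_\ell(r_{ij})=\rho_{ij}$.

*(iii)* Use (12) with $\ell$ replaced by $1$, so that $|r_{ij}|\le4|\rho_{ij}|$. In the first case, orient the forest away from chosen roots; then condition (b) of Theorem 1 holds. In the second case, condition (a) holds with $\sigma=\sqrt{\Delta/s}$ and $\theta=\sqrt{s/\Delta}/600$. ∎

### Proof of Corollary 1

In a PBC model, $\rho_{ij}$ is an affine function of the copula attached to the edge. The bound (2) is attained by the comonotone copula [10]. Mixing it with the independence copula gives the common value $3/(4\Delta-1)$ on all edges. The other lower bounds follow from Theorem 3 (ii) and (iii). In the bipartite case, orient the edges towards the side of degree $s$.

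The upper bounds in the first, second and last rows follow from Proposition 1, Theorem 3 (i) and (7), respectively. The remaining two use only that $\mathrm{Id}+\rho A_G$ is positive semidefinite. A forest contains an induced star with $\Delta$ leaves, whose least eigenvalue is $-\sqrt\Delta$. The bipartite graph has the eigenvalue $-\sqrt{s\Delta}$. ∎

### Proof of Theorem 4

We use a theorem of Lukács [9]: among the polynomials $p$ of degree at most $k-1$ that are nonnegative on $[0,1]$ and have integral one, the maximum of $p(0)$ is $m_k$.

Assume $C(u)>0$, since otherwise there is nothing to prove. Let $T$ be as in the proof of Theorem 2. By (8), $\Lambda(t)=E[-\log f(T)]$ is a polynomial of degree at most $k$. It is nondecreasing on $[0,1]$ because $f$ is nonincreasing. Moreover,

$$\Lambda(0)=0,\qquad\Lambda(1)=-\log C(u),\qquad\Lambda'(0)=-\sum_i\log u_i .$$

Lukács's theorem gives $\Lambda'(0)\le m_k\Lambda(1)$, which is the stated bound.

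For sharpness, let $p$ be extremal and put $P(t)=\int_0^tp$. Let $q$ be the polynomial on $[0,1]^d$ that is affine in each variable and satisfies $q(1_A)=P(|A|/d)$ for all $A$. It has degree at most $k$ and is nondecreasing in each variable. For $\delta,\kappa>0$, define on $[0,\infty)^d$

$$V(x)=q(1-e^{-x_1},\dots,1-e^{-x_d})+\delta\sum_ix_i,\qquad \bar F(x)=e^{-\kappa V(x)}.$$

The mixed derivatives of $V$ are bounded, and $\partial_iV\ge\delta$. Hence, uniformly in $x$ as $\kappa\to\infty$,

$$(-1)^d\partial_1\cdots\partial_d\bar F=\bar F\,\Big(\kappa^d\prod_i\partial_iV+O(\kappa^{d-1})\Big).$$

This is positive for $\kappa$ large enough, depending on $d$ and $\delta$. Then $\bar F$ is the survival function of an absolutely continuous vector. Its margins share the continuous, strictly decreasing survival function

$$\bar F_1(x)=\exp\big\{-\kappa\big(P(1/d)(1-e^{-x})+\delta x\big)\big\}.$$

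The copula $C(u)=\bar F(\bar F_1^{-1}(u_1),\dots,\bar F_1^{-1}(u_d))$ is absolutely continuous and belongs to $\mathcal F_k$.

Take $u_1=\dots=u_d=\bar F_1(\delta^{-1/2})$. The ratio $\log(u_1\cdots u_d)/\log C(u)$ does not depend on $\kappa$, and it tends to $d\,P(1/d)$ as $\delta\to0$. This last quantity tends to $p(0)=m_k$ as $d\to\infty$. ∎

### Proof of Proposition 2

Put $D_v=1+u_v\partial_{u_v}$. The density is $\prod_vD_v$ applied to the exponential in (4). Let $V_i$ be the subtree rooted at $i$, and let $E_i=\prod_{v\in V_i}h_v(s_v)$, which depends only on the variables of $V_i$. We show by induction from the leaves that

$$\prod_{v\in V_i-i}D_v\,E_i=\alpha_iE_i,\qquad\prod_{v\in V_i}D_v\,E_i=\beta_iE_i .$$

We have $E_i=h_i(s_i)\prod_{j:\,i\to j}E_j$. For a child $j$ and a smooth function $\phi$, the product rule and the induction hypothesis give

$$\prod_{v\in V_j}D_v\,[\phi(s_i)E_j]=\big(\beta_j\phi(s_i)-u_jr_{ij}\alpha_j\phi'(s_i)\big)E_j .$$

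Applying this to each child in turn gives the first identity. The second follows because $D_ih_i=\tilde h_i$ and the $E_j$ do not depend on $u_i$. Multiplying over the roots yields the density.

Expanding $P_i$ takes $O(1+n_i^2)$ operations. The ratios $h_i^{(m)}/h_i$ follow from the recursion

$$h_i^{(m+1)}=(1-u_i)\big\{(1-2s)h_i^{(m)}-2m\,h_i^{(m-1)}\big\},$$

and the ratios $\tilde h_i^{(m)}/h_i$ from Leibniz's rule, in $O(1+n_i)$ further operations. ∎

## References

[1] J. Arbel, M. Crispino and S. Girard. Dependence properties and Bayesian inference for asymmetric multivariate copulas. *Journal of Multivariate Analysis*, 174, 2019. arXiv:1902.00791.

[2] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26(5):495–519, 2006.

[3] C. M. Cuadras. Constructing copula functions with weighted geometric means. *Journal of Statistical Planning and Inference*, 139(11):3766–3772, 2009.

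[4] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[5] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232, 1972.

[6] J. C. Huang and B. J. Frey. Cumulative distribution networks and the derivative-sum-product algorithm. *Journal of Machine Learning Research*, 12:301–348, 2011.

[7] E. Liebscher. Construction of asymmetric multivariate copulas. *Journal of Multivariate Analysis*, 99(10):2234–2250, 2008.

[8] A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3):261–277, 1988.

[9] F. Lukács. Verschärfung des ersten Mittelwertsatzes der Integralrechnung für rationale Polynome. *Mathematische Zeitschrift*, 2:295–305, 1918.

[10] G. Mazo, S. Girard and F. Forbes. A class of high dimensional copulas based on products of bivariate copulas. Preprint, Inria and Laboratoire Jean Kuntzmann.

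[11] R. B. Nelsen. *An Introduction to Copulas*. Springer, 2006.

[12] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[13] A. Roverato, M. Lupparelli and L. La Rocca. Log-mean linear models for binary data. *Biometrika*, 100:485–494, 2013.

[14] A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics*, 118:1151–1261, 2005.
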